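# Approximating Gaussian Similarity Graphs on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a similarity matrix must be queried to approximate its graph spectrally, when the similarities are Gaussian, $w_{ij}=\exp(-\|x_i-x_j\|^2)$, and the points are unknown. For general graphs a small cut forces a large budget, even for adaptive algorithms. We show that this obstacle disappears for Gaussian graphs. If all degrees are at least $D$, then two rounds and $\tilde O(n^2/(\epsilon^2D))$ queries give an $\epsilon$-spectral approximation, whatever the dimension, the spectral gap, the minimal cut or the smallest entry. At fixed accuracy this budget is optimal up to logarithms, and a single round needs $\Omega(n^2)$ queries even in the plane. We also determine the optimal budget when Euclidean space is replaced by spaces of nonpositive curvature or by spheres.

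## 1 Introduction

Spectral clustering and spectral embedding start from a matrix of pairwise similarities, and each entry may require an expensive computation or measurement. Fetaya, Shamir and Ullman [8] asked how many entries are needed to approximate the corresponding graph. They showed that $\tilde O(n^2/(\epsilon^2\lambda^2D))$ uniform samples give a spectral approximation, where $D$ is the smallest degree and $\lambda$ is the normalized spectral gap. They also showed that two cliques joined by $c$ random edges require $\Omega(n^2/c)$ queries, adaptive or not. The graphs with the clearest clusters are therefore the hardest to approximate.

That lower bound hides an edge between two vertices that otherwise look exactly like their neighbors. Similarities that come from distances are more constrained, and most of the experiments in [8] use Gaussian weights. We ask whether the dependence on the cut and on the gap is still necessary for these weights.

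We prove that it is necessary for non-adaptive sampling, and that one adaptive step removes it completely. In particular, if the degrees are $\Omega(n)$, then $\tilde O(n)$ queries approximate every cut and every Laplacian eigenvalue multiplicatively, however small they are. The answer depends on the geometry of the data. For fixed small $\epsilon$, degrees at least $D$, and $n/D$ above a constant, the worst-case budgets are as follows.

| Points lie in | Sampling | Optimal budget |
|---|---|---|
| a Euclidean space | adaptive (two rounds suffice) | $\tilde\Theta(n^2/D)$ |
| a CAT(0) space | adaptive (two rounds suffice) | $\tilde\Theta(\min\{n^2,\ n^2/D+(n/D)^4\})$ |
| a sphere, with geodesic distance | adaptive | $\Theta(n^2)$ |
| the plane | one round | $\Theta(n^2)$ |

The closest earlier results concern sparsification of kernel graphs when the coordinates are given. Alman, Chu, Schild and Song [2] and Quanrud [13] give fast algorithms for slowly decaying kernels, and [2] proves conditional hardness for the Gaussian kernel. Bakshi et al. [3] handle the Gaussian kernel using $\tilde O(n)\cdot\mathrm{poly}(1/w_{\min})$ density queries, where $w_{\min}$ is the smallest entry. Our hypothesis is weaker, since $D\ge nw_{\min}$, and it allows well separated clusters, for which $w_{\min}$ can be arbitrarily small.

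Other methods relax the notion of approximation. Macgregor and Sun [11] preserve the cluster structure only. Sublinear-time sparsification [10] and the Nyström method [12] have additive error, which does not control small cuts. We know of no earlier subquadratic multiplicative guarantee for Gaussian graphs in arbitrary dimension that depends on the degrees alone. Our algorithm runs in time nearly linear in its budget, so it gives such a guarantee for running time as well.

Our proofs build on sampling by effective resistances [14]. Partitions into sets of small resistance diameter were studied in [1], and [2] samples between such sets to sparsify the kernel $|\langle x,y\rangle|$. To find them we use an entropy argument for random walks, as in [4]. Our Euclidean lower bound hides labels in orthogonal directions, as do the kernel query lower bounds of [7]. The two new steps are to build the partition from a few random rows, and to bound the share of every unseen edge in the weight between two parts.

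## 2 A Gap-Free Approximation Guarantee

We begin with the definitions. The vertex set is $V=\{1,\dots,n\}$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

**Definition 2.1.** The *Gaussian graph* of points $x_1,\dots,x_n$ in a metric space has weights $w_{ij}=\exp(-d(x_i,x_j)^2)$ and degrees $D_i=\sum_{j\in V}w_{ij}$. It is *Euclidean* if the points lie in a Euclidean space of any dimension. We write $W(A,B)=\sum_{i\in A,j\in B}w_{ij}$.

The bandwidth is absorbed in the metric, and points may coincide. An algorithm does not see the points. It queries pairs $(i,j)$ and receives $w_{ij}$. Its *budget* is the maximal number of queries it makes, and a *round* is a set of queries chosen before any of them is answered.

**Definition 2.2.** Let $L$ be the Laplacian of $G$, and let $\mathcal E(f)=f^TLf=\sum_{i<j}w_{ij}(f_i-f_j)^2$. A graph with Laplacian $\tilde L$ is an *$\epsilon$-spectral approximation* of $G$ if
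$$(1-\epsilon)\,\mathcal E(f)\le f^T\tilde Lf\le(1+\epsilon)\,\mathcal E(f)\qquad\text{for all }f\in\mathbb R^V.$$
It is an *$\epsilon$-cut approximation* if this holds for all $f\in\{0,1\}^V$.

**Definition 2.3.** The *effective resistance* $R_{ij}$ is given by $1/R_{ij}=\min\{\mathcal E(f):f_i=1,\ f_j=0\}$. The minimizer is the *potential* of the pair $(i,j)$.

Potentials take values in $[0,1]$, and every $f$ satisfies $(f_i-f_j)^2\le R_{ij}\mathcal E(f)$. We use the following form of the Spielman–Srivastava theorem [14]; see [6, Lemma 4].

**Lemma 2.1.** *There is an absolute constant $C$ with the following property. Keep each pair independently with probability $p_{ij}\ge\min\{1,C\epsilon^{-2}w_{ij}R_{ij}\ln n\}$, and give a kept pair weight $w_{ij}/p_{ij}$. The result is an $\epsilon$-spectral approximation with probability at least $1-n^{-3}$.*

We can now state the main result.

**Theorem 2.1.** *Let $1\le D\le n$ and $0<\epsilon<1$. There is a two-round algorithm that, on every Euclidean Gaussian graph, with probability at least $1-1/n$, returns an $\epsilon$-spectral approximation after at most*
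$$O\!\left(\frac{n^2\log^8n}{\epsilon^2D}\right)+n\cdot\#\{i:D_i<D\}$$
*queries.*

*Proof sketch.* The first round reads $\tilde O(n/D)$ random rows. From them we partition the vertices into cells of resistance diameter $O(\log n/D)$. Each cell $A$ lies within some distance $\rho_A$ of an *anchor*, a vertex whose row is known, and $\sum_Ae^{\rho_A^2}=\tilde O(n/D)$. For $i\in A$ and $j\in B$ we then have $w_{ij}R_{ij}=O(\log n/D+w_{ij}/W(A,B))$.

Let $a,b$ be the anchors of $A,B$. Expanding the squares gives
$$w_{ij}=\frac{w_{ib}\,w_{aj}}{w_{ab}}\,\exp\big(2\langle x_i-x_a,\ x_j-x_b\rangle\big).\tag{1}$$
The first factor is known, and the bounds on the second do not depend on the distance between the cells. This already gives upper bounds on the ratios $w_{ij}/W(A,B)$ that sum to $e^{4\rho_A\rho_B}$. Repeatedly recentering at sample means gives upper bounds that sum to $\tilde O(D)\,e^{2\rho_A\rho_B}$. Over all pairs of cells this totals $\tilde O(n^2/D)$, and the second round applies Lemma 2.1. The algorithm is in Section 4 and the full proof is in Appendix A. ∎

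Thus, if all degrees are $\Omega(n^\alpha)$, the budget is $\tilde O(n^{2-\alpha}/\epsilon^2)$. This is the budget that [8] obtains for expanders, now with no assumption on connectivity. Outliers of low degree cost one row each and do not affect correctness.

The next theorem shows that the bound is optimal up to logarithms, including its dependence on $\epsilon$ in a wide range.

**Theorem 2.2.** *There is a constant $\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$, $D\ge1$ and $\ln\frac n{8D}\ge4\ln^2\frac1\epsilon$. Suppose an algorithm returns, with probability $2/3$, an $\epsilon$-spectral approximation of every Euclidean Gaussian graph with degrees at least $D$. Then, with any number of rounds, its budget is*
$$\Omega\!\left(\min\Big\{n^2,\ \frac{n^2}{\epsilon^2D}\Big\}\right).$$

*Proof sketch.* We build two clusters in which many vertices of the first may or may not be close to a hidden group of about $\epsilon^2D$ vertices of the second. A spectral approximation reveals, for most of these vertices, whether such a group exists. Deciding this costs about $n/(\epsilon^2D)$ queries per vertex. The full proof is in Appendix B. ∎

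## 3 Other Metrics

Expensive distances are often not Euclidean, so it is natural to ask how much geometry Theorem 2.1 needs. We give two results, one for nonpositive curvature and one for positive curvature. Both lower bounds use the following observation.

**Lemma 3.1.** *Suppose $G$ and $G'$ differ only in the weight of one pair, and the weights of some cut in $G$ and $G'$ differ by a factor greater than $3$. If an algorithm returns a $\frac12$-cut approximation of each with probability $2/3$, then on input $G$ it queries that pair with probability at least $1/3$.*

*Proof.* Run it on both graphs with the same random bits. With probability at least $1/3$ both outputs are correct. They are then different, so the pair was queried. ∎

### 3.1 Nonpositive Curvature

CAT(0) spaces include Euclidean and hyperbolic spaces, metric trees, and their $\ell_2$ products. Any four points in such a space satisfy
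$$\big|d(x,y)^2+d(x',y')^2-d(x,y')^2-d(x',y)^2\big|\le2\,d(x,x')\,d(y,y');\tag{2}$$
see [5]. This inequality can replace (1), at a cost that turns out to be unavoidable.

**Theorem 3.1.** *Fix $\epsilon\le\epsilon_0$. Let $D\ge1$, and let $K=n/D$ exceed a sufficiently large constant depending on $\epsilon$. For Gaussian graphs in CAT(0) spaces with degrees at least $D$, the optimal budget for $\epsilon$-spectral approximation is $\tilde\Theta(\min\{n^2,\ nK+K^4\})$. It is attained in two rounds.*

*Proof.* The upper bound is proved in Appendix A.4. The lower bound $\Omega(nK)$ follows from Theorem 2.2.

For the other term, let $T$ be a union of rays glued at a point $o$, and work in $\mathbb R\times T$. Define $\rho$ by $e^{\rho^2+1}=K/4$, and put $s=\lfloor\min\{n/5,e^{2\rho^2}/3\}\rfloor$. Place $s$ *satellites* with first coordinate $1$ and $s$ with first coordinate $\Delta-1$. Each satellite lies on its own ray, at distance $\rho$ from $o$. Split the remaining points evenly between $(0,o)$ and $(\Delta,o)$. Every degree is at least $\frac n4e^{-\rho^2-1}=D$. For large $\Delta$, the cut between the two sides has weight at most
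$$s^2e^{-(\Delta-2)^2-4\rho^2}+n^2e^{-(\Delta-1)^2}<\tfrac14e^{-(\Delta-2)^2}.$$

Now take satellites $i,j$ on opposite sides and move $j$ to the ray of $i$. Only $w_{ij}$ changes, and it rises to $e^{-(\Delta-2)^2}$. Applying Lemma 3.1 to each such pair shows that the budget is at least $s^2/3=\Omega(\min\{n^2,K^4\})$. ∎

The Euclidean budget therefore survives when $D\ge n^{2/3}$, while for $D\le\sqrt n$ a constant fraction of the matrix may have to be read.

### 3.2 Positive Curvature

Without (2), even linear degrees do not help.

**Theorem 3.2.** *Consider Gaussian graphs on round spheres of arbitrary radius and dimension, with geodesic distance and degrees at least $n/200$. Returning a $\frac12$-cut approximation with probability $2/3$ requires a budget of $\frac13\lfloor n^2/4\rfloor$.*

*Proof.* Let $e_0,\dots,e_n$ be orthonormal and let $\theta=1/\Delta$. On the sphere of radius $\Delta$, put $x_i=\Delta(\pm\cos\theta\,e_0+\sin\theta\,e_i)$, splitting the signs evenly. Each point is at distance $1$ from a pole, so every degree is at least $e^{-4}\lfloor n/2\rfloor\ge n/200$. As $\Delta\to\infty$, points of opposite signs are at distance $\pi\Delta-\sqrt2+o(1)$.

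For such a pair $i,j$, replace $e_j$ by $e_i$ in $x_j$. Only $d(x_i,x_j)$ changes, and it becomes $\pi\Delta-2$. The cut between the two signs grows by a factor that tends to infinity with $\Delta$. Apply Lemma 3.1 to each of the $\lfloor n^2/4\rfloor$ pairs. ∎

## 4 Adaptive Sampling and the ANCHOR Algorithm

Could uniform sampling, perhaps with a better estimator, achieve Theorem 2.1? A toy problem in the plane rules out every non-adaptive scheme.

**Theorem 4.1.** *Suppose a one-round algorithm returns, with probability $2/3$, a $\frac12$-cut approximation of every Gaussian graph in $\mathbb R^2$ with degrees at least $n/23$. Then its budget is at least $\frac13\lfloor n^2/4\rfloor$.*

*Proof.* Split $V$ evenly into $V_1$ and $V_2$, placed at $(0,0)$ and $(\Delta,0)$, where $\Delta=\ln n+4$. Choose $i\in V_1$ and $j\in V_2$, and move them to $(1,1)$ and $(\Delta-1,\pm1)$. All degrees are at least $e^{-2}\lfloor n/2\rfloor\ge n/23$.

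Only $w_{ij}$ depends on the sign, and it equals $e^{-(\Delta-2)^2}$ or $e^{-4}e^{-(\Delta-2)^2}$. The other edges of the cut $(V_1,V_2)$ have total weight at most $n^2e^{-(\Delta-1)^2}=e^{-5}e^{-(\Delta-2)^2}$. By Lemma 3.1, the pair $(i,j)$ is queried with probability at least $1/3$. The distribution of the queries does not depend on the input, so we may sum over all $i$ and $j$. ∎

By Theorem 2.1, two rounds handle these graphs with $\tilde O(n)$ queries. In the toy problem, one row from each side identifies the two displaced points, and a second round queries the edge between them. The algorithm below extends this idea to all point sets.

### 4.1 ANCHOR Algorithm

Put $K=n/D$ and $N=\lceil C_1K\ln^3n\rceil$, where $C_1$ is a large absolute constant. If $N\ge n$, the whole matrix fits in the budget, so assume $N<n$. A *batch* is a list of $N$ independent uniform vertices, called *landmarks*, whose rows are read in full. The following two lemmas need no other queries. They are proved in Appendix A.

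**Lemma 4.1 (cells).** *Let the points lie in any metric space. From $O(\log n)$ batches one can compute disjoint sets, called cells, and for each cell $A$ a landmark $a$, called its anchor. Write $\rho_A=\max_{i\in A}d(x_i,x_a)$. With probability at least $1-n^{-3}$:*

1. *every vertex of degree at least $D$ lies in a cell;*
2. *$R_{ii'}=O(\log n/D)$ whenever $i$ and $i'$ lie in the same cell;*
3. *$\rho_A^2\le\ln n$ for every cell, and $\sum_Ae^{\rho_A^2}=O(K\log^3n)$.*

**Lemma 4.2 (scores).** *Suppose the graph is Euclidean and the cells satisfy Lemma 4.1. From $O(\log^2n)$ further batches one can compute scores $s_{ij}$ such that, with probability at least $1-n^{-3}$, all distinct cells $A,B$ satisfy*
$$s_{ij}\ge\frac{w_{ij}}{W(A,B)}\quad(i\in A,\ j\in B),\qquad\sum_{i\in A,\,j\in B}s_{ij}=O(D\log n)\,e^{2\rho_A\rho_B}.$$

> **Algorithm 1: ANCHOR**
>
> **Input:** degree threshold $D$, accuracy $\epsilon$.
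>
> 1. *First round.* Read the rows of $O(\log^2n)$ independent batches.
> 2. Compute the cells and the scores. Put $s_{ij}=0$ inside each cell.
> 3. If $i$ or $j$ lies in no cell, put $p_{ij}=1$. Otherwise put $p_{ij}=\min\{1,\ C_2\epsilon^{-2}\ln n\,(\frac{\ln n}D+s_{ij})\}$, where $C_2$ is a large constant.
> 4. *Second round.* Query each pair independently with probability $p_{ij}$. Return these pairs with weights $w_{ij}/p_{ij}$.

The second round mixes uniform sampling with sampling between the parts of an over-segmentation, which is the design of the `CLUS2K` algorithm of [8]. There are three differences. The number of parts is governed by $n/D$ rather than by the number of clusters sought. Pairs between two parts are drawn according to their scores, and the sampled weights are rescaled.

`ANCHOR` can be implemented in expected time nearly linear in its query bound, with no eigenvector computation or linear system solver (Appendix C). We have not optimized its constants or logarithms, and we have not tested it experimentally.

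---

# Supplementary Material

## A Proof of Theorem 2.1

Since $N<n$ and $C_1$ is large, we have $D>\ln^3n$, and $n$ exceeds any constant we need. "With high probability" means with failure probability at most $n^{-10}$. Fewer than $n^5$ such events are used, and we take a union bound over them. If the algorithm runs out of batches, it aborts.

### A.1 Estimating the Degrees

Put $t=\lceil450\ln n\rceil$ and $\gamma=1/(64t)$. Fix $i\in V$ and $g:V\to[0,1]$, and let $a_1,\dots,a_N$ be a batch. By the Chernoff bound,
$$\Big|\frac nN\sum_{k=1}^Nw_{ia_k}g(a_k)-\sum_{a\in V}w_{ia}g(a)\Big|\le\gamma\max\{D_i,D\}\tag{3}$$
fails with probability at most $2\exp(-\gamma^2N/(3K))$. So (3) holds with high probability.

Use the first batch to define $\hat D_i=\frac nN\sum_kw_{ia_k}$, and let $V_0=\{i:\hat D_i\ge3D/4\}$. By (3) with $g=1$, the set $V_0$ contains every vertex of degree at least $D$, and every $i\in V_0$ satisfies
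$$D_i\ge D/2,\qquad 2/3\le D_i/\hat D_i\le2.\tag{4}$$

### A.2 Proof of Lemma 4.1

We partition $V_0$ into cells in phases. Let $S\subseteq V_0$ be the set of vertices not yet assigned. Condition on everything so far and take a fresh batch $a_1,\dots,a_N$. By (3) and (4), with high probability,
$$\tfrac12D_i\le\frac nN\sum_kw_{ia_k}\le\tfrac32D_i\qquad(i\in S).\tag{5}$$

Form the bipartite graph between $S$ and $\{1,\dots,N\}$ with weights $w_{ia_k}/\hat D_i$, all of which are known. Consider the random walk on this graph. Let $\alpha_i$ be its distribution after $2t$ steps from $i\in S$, and let $\beta_k$ be its distribution after $2t-1$ steps from $k$. Both are distributions on $S$.

Declare $(i,k)$ *close* if the total variation distance $\mathrm{TV}(\alpha_i,\beta_k)$ is at most $1/5$, and not close if it exceeds $1/4$. Intermediate cases may be decided either way. Call $i$ *good* if the close indices $k$ carry at least half of $\sum_kw_{ia_k}$.

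**Lemma A.1.** *With high probability, if $(i,k)$ and $(i',k)$ are both close, then $R_{ii'}\le512t/D$.*

*Proof.* We compare the sampled walk with a walk that uses all of $V$. For $l\in S$ and $a\in V$ put $c_{la}=w_{la}/\hat D_l$. Then $c_{la}\le2w_{la}/D$, and $c_l:=\sum_ac_{la}\ge1/2$ by (4). Define the averaging operators
$$Uf(a)=\frac{\sum_{l\in S}c_{la}f_l}{\sum_{l\in S}c_{la}},\qquad Pg(l)=\frac{\sum_aw_{la}g(a)}{D_l},\qquad\hat Pg(l)=\frac{\sum_kw_{la_k}g(a_k)}{\sum_kw_{la_k}}.$$
Let $Q=PU$ and $\hat Q=\hat PU$. The operator $\hat Q$ performs two steps of the sampled walk.

We have $c_lQ(l,l')=\sum_ac_{la}c_{l'a}/\sum_{l''\in S}c_{l''a}$. Hence the stochastic matrix $Q$ is self-adjoint and positive semidefinite for the inner product $\langle f,f'\rangle_c=\sum_{l\in S}c_lf_lf'_l$.

Let $f$ be the potential of $(i,i')$ in $G$. The operators act on its restriction to $S$. Since a weighted mean minimizes the weighted squared error,
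$$\langle f,(I-Q)f\rangle_c=\sum_{l\in S,\,a\in V}c_{la}(f_l-Uf(a))^2\le\sum_{l\in S,\,a\in V}c_{la}(f_l-f_a)^2\le\frac{4\mathcal E(f)}D.$$
The eigenvalues $z$ of $Q$ lie in $[0,1]$, where $(1-z^t)^2\le t(1-z)$. Therefore $\|f-Q^tf\|_c^2\le4t\mathcal E(f)/D$, and
$$\max_{l\in S}|f_l-Q^tf(l)|\le\sqrt{8t\mathcal E(f)/D}.\tag{6}$$

The functions $g=UQ^sf$, for $0\le s<t$, take values in $[0,1]$ and do not depend on the fresh batch. For each of them, (3) and (4) show that the numerator and denominator of $\hat Pg(l)$, scaled by $n/(ND_l)$, are within $2\gamma$ of $Pg(l)$ and $1$. Thus $\|\hat Pg-Pg\|_\infty\le8\gamma=1/(8t)$. The identity
$$\hat Q^t-Q^t=\sum_{s=0}^{t-1}\hat Q^{\,t-1-s}(\hat P-P)UQ^s$$
now gives $\|\hat Q^tf-Q^tf\|_\infty\le1/8$. By the union bound, this holds for the potentials of all pairs at once.

If $i$ and $i'$ are close to the same $k$, then $|\hat Q^tf(i)-\hat Q^tf(i')|\le\mathrm{TV}(\alpha_i,\alpha_{i'})\le1/2$. Together with (6), this yields
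$$1=f_i-f_{i'}\le2\sqrt{8t\mathcal E(f)/D}+\tfrac14+\tfrac12.$$
So $1/R_{ii'}=\mathcal E(f)\ge D/(512t)$. ∎

**Lemma A.2.** *If (4) and (5) hold, then at least half of the vertices of $S$ are good.*

*Proof.* Let $X_0,X_1,\dots$ be the sampled walk, with $X_0\in S$ drawn proportionally to its degree in the bipartite graph. The sequence $X_0,X_2,X_4,\dots$ is stationary. By (4) and (5), these degrees differ by a factor of at most $9$, so $\Pr(X_0=i)\ge1/(9|S|)$.

Let $h_s=H(X_{2s}\mid X_0)$, so that $h_0=0$ and $h_t\le\ln n$. Stationarity and the Markov property give $h_s-h_{s-1}=I(X_2;X_{2s}\mid X_0)$. By the data processing inequality these increments are nonincreasing. A second application of that inequality gives
$$\mathbb E\,\mathrm{KL}(\beta_{X_1}\|\alpha_{X_0})=I(X_1;X_{2t}\mid X_0)\le I(X_2;X_{2t}\mid X_0)\le\frac{\ln n}t.$$

By the inequalities of Pinsker and Markov, $(X_0,X_1)$ fails to be close with probability at most $25\ln n/(2t)$. So $X_0$ fails to be good with probability at most $25\ln n/t$. The fraction of $S$ that is not good is therefore at most $225\ln n/t\le1/2$. ∎

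We now form the cells of this phase. Give each index $k$ an independent uniform rank $r_k\in\{1,\dots,N\}$, and put $M=200K\ln n\le N$. Assign each good $i$ to some close $k$ with $r_k\le Mw_{ia_k}$.

By (4) and (5), the close indices of a good $i$ satisfy $\sum_kw_{ia_k}\ge N/(8K)$. Each of them qualifies with probability at least $(Mw_{ia_k}-1)/N$. So none qualifies with probability at most $\exp(1-M/(8K))\le n^{-10}$.

The vertices assigned to $k$, if there are any, form a cell $A$ with anchor $a_k$. It satisfies property 2 by Lemma A.1. Moreover,
$$e^{\rho_A^2}=\max_{i\in A}\frac1{w_{ia_k}}\le\frac M{r_k}\le n.$$
The variables $1/r_k$ are independent, lie in $[0,1]$, and have total mean at most $1+\ln N$. With high probability their sum is $O(\log n)$, so this phase contributes $O(K\log^2n)$ to $\sum_Ae^{\rho_A^2}$.

By Lemma A.2, all of $V_0$ is assigned after at most $1+\log_2n$ phases. This proves properties 1 and 3. ∎

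### A.3 Proof of Lemma 4.2

Fix distinct cells $A,B$ with anchors $a,b$ and radii $\rho,\tau\le\sqrt{\ln n}$. Put $u_i=x_i-x_a$ and $v_j=x_j-x_b$. Call a score *valid* if it is at least $w_{ij}/W(A,B)$.

**Coarse scores.** Let $\mu_i=w_{ib}/\sum_{i'\in A}w_{i'b}$ and $\nu_j=w_{aj}/\sum_{j'\in B}w_{aj'}$. The exponential factor in (1) lies between $e^{-2\rho\tau}$ and $e^{2\rho\tau}$. Hence
$$s^0_{ij}=e^{4\rho\tau}\mu_i\nu_j\tag{7}$$
is valid. We use it for the columns $j$ with $\nu_j\le n^{-5}$. Since $e^{4\rho\tau}\le n^4$, these scores sum to at most $1$.

**Recentering.** Divide the other columns into $O(\log n)$ classes, within each of which $w_{aj}$ varies by a factor of at most $2$. We score each class in steps, and step number $k$ uses the $k$-th of the new batches. Let $B'$ be the part of the class not yet scored, and stop when $|B'|<D$.

The set $B'$ depends only on earlier batches. As $|B'|\ge D$, with high probability at least $m=\lceil\frac14C_1\ln^3n\rceil$ landmarks of the current batch fall in $B'$. The first $m$ of them are independent and uniform in $B'$. Let $\hat v$ be the mean of their vectors $v_j$, and let $\bar v$ be the mean over all of $B'$.

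We have $\mathbb E\|\hat v-\bar v\|\le\tau/\sqrt m$, and changing one sample moves $\hat v$ by at most $2\tau/m$. By McDiarmid's inequality, with high probability,
$$\|\hat v-\bar v\|\le\eta:=1/\sqrt{\ln n}.\tag{8}$$

The algorithm knows all distances to $a$, to $b$ and to the landmarks. For a landmark $l$, these determine $\langle u_i,v_l\rangle$, $\langle v_j,v_l\rangle$ and $\|v_j\|$ by polarization. It can therefore compute
$$J=\{j\in B':\|v_j-\hat v\|\le\tau+2\eta\},\qquad y_i=\frac{w_{ib}}{w_{ab}}e^{2\langle u_i,\hat v\rangle},\qquad Y=\sum_{i\in A}y_i.$$

Equation (1) becomes $w_{ij}=y_iw_{aj}e^{2\langle u_i,v_j-\hat v\rangle}$. Let $\omega=\min_{j\in B'}w_{aj}$. Jensen's inequality, (8) and $\rho\eta\le1$ give
$$W(A,B)\ge\omega\sum_{i\in A}y_i\,|B'|\,e^{2\langle u_i,\bar v-\hat v\rangle}\ge e^{-2}\,\omega Y|B'|.$$
For $j\in J$ we have $w_{ij}\le2\omega y_ie^{2\rho\tau+4}$. So the scores
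$$s_{ij}=2e^{2\rho\tau+6}\,\frac{y_i}{Y|B'|}\qquad(i\in A,\ j\in J)$$
are valid, and they sum to at most $2e^{2\rho\tau+6}$. Remove $J$ from $B'$ and continue.

**The number of steps.** The mean of $\|v_j-\bar v\|^2$ over $B'$ is at most the mean of $\|v_j\|^2$, which is at most $\tau^2$. Thus the mean of $\|v_j-\bar v\|$ is at most $\tau$. By Markov's inequality, the fraction of $j\in B'$ with $\|v_j-\bar v\|\le\tau+\eta$ is at least
$$\frac\eta{\tau+\eta}\ge\frac1{1+\ln n}.$$
All of these $j$ lie in $J$ by (8). Each class therefore stops after $O(\log^2n)$ steps. We have scored all columns outside a set $B^*$ of size $O(D\log n)$, with total score $O(\log^3n)\,e^{2\rho\tau}$.

**The remaining entries.** Run the same procedure with the roles of $A$ and $B$ exchanged. It supplies valid scores, with the same bound on their total, for all rows outside a set $A^*$ of size $O(D\log n)$. Use them on $(A\setminus A^*)\times B^*$.

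On $A^*\times B^*$ use the valid scores $\min\{1,s^0_{ij}\}$. Their sum is at most
$$\min\{|A^*||B^*|,\ e^{4\rho\tau}\}\le\sqrt{|A^*||B^*|}\;e^{2\rho\tau}=O(D\log n)\,e^{2\rho\tau}.$$
Since $D>\ln^3n$, the lemma follows. The same batches serve all classes and all pairs of cells, because independence is needed only between the steps of a single class. ∎

### A.4 Completing the Proof

Let $R^*=512t/D$. Inside a cell, $w_{ij}R_{ij}\le R^*$.

Now let $i\in A$ and $j\in B$ lie in distinct cells, and let $\mathcal E(f)=1$. By averaging, some $i'\in A$ and $j'\in B$ satisfy $(f_{i'}-f_{j'})^2\le1/W(A,B)$. Hence $|f_i-f_j|\le2\sqrt{R^*}+W(A,B)^{-1/2}$. Squaring and maximizing over $f$ gives
$$w_{ij}R_{ij}\le6R^*+\frac{3w_{ij}}{W(A,B)}\le6R^*+3s_{ij}.$$
For large $C_2$, Lemma 2.1 applies conditionally on the first round, and the output is an $\epsilon$-spectral approximation.

Since $2\rho_A\rho_B\le\rho_A^2+\rho_B^2$,
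$$\sum_{i<j}s_{ij}=O(D\log n)\Big(\sum_Ae^{\rho_A^2}\Big)^2=O(DK^2\log^7n)=O(nK\log^7n).$$
The second round thus queries $O(\epsilon^{-2}nK\log^8n)$ pairs inside $V_0$, in expectation and, by the Chernoff bound, with high probability. It also reads the rows outside $V_0$, all of which have degree less than $D$. The first round costs $O(nN\log^2n)=O(nK\log^5n)$. The failure probabilities sum to less than $1/n$, which proves Theorem 2.1. ∎

**The upper bound in Theorem 3.1.** Lemma 4.1 holds in any metric space. In a CAT(0) space, (2) gives
$$e^{-2\rho_A\rho_B}\le\frac{w_{ij}w_{ab}}{w_{ib}w_{aj}}\le e^{2\rho_A\rho_B},$$
so the coarse scores (7) remain valid. Use them for all pairs. Their total is at most
$$\sum_{A,B}e^{4\rho_A\rho_B}\le\Big(\sum_Ae^{2\rho_A^2}\Big)^2\le\Big(\sum_Ae^{\rho_A^2}\Big)^4=\tilde O(K^4).$$
The argument above then gives a budget of $\tilde O(\epsilon^{-2}(nK+K^4))$. If this exceeds $n^2$, read the whole matrix. ∎

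## B Proof of Theorem 2.2

**The instances.** Let $C_0\ge1$ be a large absolute constant, chosen below, and let $\epsilon_0\le C_0^{-1/2}$ be sufficiently small. Put
$$h=\lceil C_0\epsilon^2D\rceil\le2D,\qquad q=\Big\lfloor\frac n{4h}\Big\rfloor,\qquad k=qh,\qquad\ell=\ln\frac kD.$$
The hypothesis gives $q\ge20$, $n/5\le k\le n/4$, $\ell\ge4$ and $e^{-\sqrt\ell}\le\epsilon^2$.

Divide $V$ into two sets of satellites $A,B$ and two cores $C_A,C_B$. The sets $A,B,C_B$ have size $k$, so $k\le|C_A|\le2k$.

Each satellite has a label. The labels in $B$ are fixed and known, and each of $1,\dots,q$ is used $h$ times. For $i\in A$ draw independent fair bits $\sigma_i$. If $\sigma_i=1$, the label $\pi(i)$ is uniform in $\{1,\dots,q\}$. If $\sigma_i=0$, it is a private label used by no other vertex.

Take orthonormal vectors, one for each label and one more vector $e_0$. Place the cores at $\mp\frac12(1+\sqrt\ell)e_0$ and the satellites at
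$$\mp\tfrac12e_0+\sqrt{3\ell/4}\;e_{\pi(i)},$$
with the minus sign for $C_A$ and $A$. The weights are as follows.

- Two points of the same core have weight $1$.
- A satellite and a point of its own core have weight $e^{-\ell}=D/k$.
- Satellites with equal labels have weight $1$ on the same side and $e^{-1}$ on opposite sides.
- Every other pair has squared distance at least $\ell+\sqrt\ell$, and so has weight at most $\epsilon^2D/k\le h/k$.

In particular, all degrees are at least $D$. Call a labeling *typical* if at most $10kh$ pairs in $A$ share a label. The expected number of such pairs is at most $k^2/(8q)=kh/8$, so a labeling is typical with probability at least $79/80$.

**Lemma B.1.** *If one graph is an $\epsilon$-spectral approximation for two typical labelings, then their bit vectors $\sigma,\sigma'$ differ in at most $k/100$ places.*

*Proof.* Let $L,L'$ be the two Laplacians and let $\tilde L$ be the common approximation. Let $z$ be the indicator of $A\cup C_A$. Let $y$ equal $\sigma-\sigma'$ on $A$ and $0$ elsewhere.

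In both graphs the list of weights gives $\mathcal E(z)=O(kh)$. By typicality, the edges touching $A$ have total weight $O(kD+kh)$, so $\mathcal E(y)=O(kD)$. These constants do not depend on $C_0$. Since $-\epsilon L\preceq\tilde L-L\preceq\epsilon L$,
$$|y^T(\tilde L-L)z|\le\epsilon\sqrt{\mathcal E(y)\mathcal E(z)}=O(\epsilon k\sqrt{hD}),$$
and the same bound holds for $L'$.

On the other hand, $y^TLz=\sum_{i\in A}y_i\,W(\{i\},B\cup C_B)$. The weight $W(\{i\},B\cup C_B)$ equals a fixed number plus $\sigma_ihe^{-1}(1-e^{-3\ell/2})$. Therefore
$$y^T(L-L')z\ge\frac h3\,\|\sigma-\sigma'\|_1.$$
It follows that $\|\sigma-\sigma'\|_1=O(\epsilon k\sqrt{D/h})=O(k/\sqrt{C_0})$, which is at most $k/100$ for large $C_0$. ∎

**Few queries leave many bits undetermined.** By Yao's principle, it suffices to show that a deterministic algorithm with at most $kq/1000$ queries succeeds on the random instance with probability less than $2/3$.

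A query reveals at most whether two satellites have equal labels. We give the algorithm more information. A vertex of $A$ is *exposed*, and its label announced, once it has been in a query with equal labels or in $\lfloor q/10\rfloor$ queries.

Suppose $i$ is not exposed. Condition on the transcript and on all other labels. The only constraint on $\pi(i)$ is that it avoids fewer than $q/10$ of the labels $1,\dots,q$, which removes prior probability at most $1/20$. Hence each of these $q$ labels has conditional probability at most $1/q$, and each value of $\sigma_i$ has conditional probability at most $0.53$.

A query involving an unexposed vertex therefore finds equal labels with probability at most $1/q$. The expected number of exposed vertices is at most
$$\frac{kq}{1000}\Big(\frac2q+\frac2{\lfloor q/10\rfloor}\Big)\le0.042k.$$
So, except with probability $0.084$, at least $k/2$ vertices of $A$ remain unexposed. Given such a final transcript, the chain rule shows that each vector $\sigma$ has probability at most $0.53^{k/2}$.

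The transcript determines the output. By Lemma B.1, the typical labelings for which this output is correct have their bit vectors in one Hamming ball of radius $k/100$. Such a ball has at most $1.06^k$ elements. The success probability is thus at most
$$0.084+\tfrac1{80}+\big(1.06\sqrt{0.53}\big)^k<\tfrac23.$$
The budget must exceed $kq/1000=\Omega(n^2/h)=\Omega(\min\{n^2,\ n^2/(\epsilon^2D)\})$. ∎

## C Running Time

We count a query, an operation on real numbers, or a random draw as one step. Three parts of `ANCHOR` need attention.

**Close pairs.** Let $\xi_1,\xi_2,\dots$ be $O(\log n)$ vectors with independent standard Cauchy entries. For a fixed vector $v$, the median of the numbers $|\langle\xi_l,v\rangle|$ is within a factor $1\pm0.1$ of $\|v\|_1$ with high probability [9]. Taking $v=\alpha_i-\beta_k$, this distinguishes total variation at most $1/5$ from total variation above $1/4$. All the numbers $\langle\xi_l,\alpha_i\rangle$ and $\langle\xi_l,\beta_k\rangle$ are obtained by applying the walk operator $2t$ times to each $\xi_l$. This takes $\tilde O(nN)=\tilde O(nK)$ steps.

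**Scores.** List once the landmarks of each batch that lie in each cell. A pair of cells then takes $\tilde O(|A|+|B|)$ steps, plus a polylogarithmic number of scans of its two lists. There are $\tilde O(K)$ cells by Lemma 4.1, so the total is $\tilde O(nK)$. The scores are stored implicitly. The block $A\times B$ is divided into $O(\log^3n)$ rectangles, and on each the score is a row factor times a column factor, possibly capped at $1$.

**Sampling.** Sort the columns of each rectangle so that $p_{ij}$ is nonincreasing along every row. Divide each row into intervals of doubling length. In each interval, generate candidates at its largest probability by geometric skips, and thin them by rejection. This takes expected time $O(\log n+\sum_jp_{ij})$ per row of a rectangle. Pairs inside a cell have a common probability and are sampled by geometric skips directly.

On a successful first round, the expected running time is therefore within a polylogarithmic factor of the query bound in Theorem 2.1. In particular, given the coordinates of $n$ points in $\mathbb R^p$ with degrees at least $D$, an $\epsilon$-spectral approximation of their Gaussian graph can be computed in $\tilde O(pn^2/(\epsilon^2D))$ steps.
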